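\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator*{\pf}{Pfaff}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\begin{document}
\title{A sharp asymmetry threshold for the real Ginibre law of real eigenvalues in the bulk of deformed GOE matrices.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a GOE matrix with limiting spectrum $[-2,2]$, and let $B$ be any deterministic real matrix of bounded operator norm. Consider a real point in the bulk of the spectrum of $S+B$, as defined by two scalar self-consistent equations. We prove that the nearby real eigenvalues converge, under some rescaling, to the Borodin-Sinclair-Forrester-Nagao Pfaffian point process if and only if the Hilbert-Schmidt norm of $B-B^T$ tends to infinity. The divergence may be arbitrarily slow, and the scale is explicit. In particular, the antisymmetric part need not be random: adding $1$ to any diverging number $o(N)$ of suitably placed entries of a GOE matrix produces the real Ginibre law at the origin. The proof shows that the integral over $U(K)/USp(K)$ found by Tribe and Zaboronski for the real Ginibre ensemble governs this whole range.
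\end{abstract}

\section{Introduction and main results}
\subsection{The real Ginibre law and deformations of the GOE.}
The real Ginibre ensemble GinOE$(N)$ consists of $N\times N$ matrices with independent centred Gaussian entries of variance $1/2$. By the work of Forrester and Nagao \cite{FN07} and of Borodin and Sinclair \cite{BS}, its real eigenvalues converge in law as $N\to\infty$ to the point process $\Xi$ with correlation functions
\[
\pf_{1\le i,j\le K}\begin{pmatrix}-F''(x_j-x_i)&-F'(x_j-x_i)\\ F'(x_j-x_i)&\sgn(x_j-x_i)F(|x_j-x_i|)\end{pmatrix},
\qquad F=\tfrac12\erfc .
\]
This process has intensity $\pi^{-1/2}$. It also describes annihilating Brownian motions at a fixed time \cite{TZ11}. Tribe and Zaboronski \cite{TZ14,TZ} derived it from averages of products of characteristic polynomials, by way of a Mehta-Pandey integral over $U(K)/USp(K)$, and suggested that it is universal for non-symmetric ensembles.

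We ask how little asymmetry suffices for their two limit theorems, Theorems 1 and 2 of \cite{TZ}. A real Ginibre matrix is the sum of a GOE matrix and an independent antisymmetric Gaussian matrix. We keep the first summand and let the second be arbitrary:
\begin{equation}\label{model}
M=S+B,\qquad \E S_{ij}S_{kl}=N^{-1}(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}).
\end{equation}
Here $S$ is centred Gaussian and symmetric, and $B$ is a deterministic real matrix, which need not be normal. Write $A=(B-B^T)/2$ for the antisymmetric part of $M$.

When $B$ is itself an antisymmetric Gaussian matrix, the model was solved in \cite{FN08}. One finds $\Xi$ when $\Tr A^TA$ is proportional to $N$, and a different limit when it is of order one, the weakly asymmetric regime of Efetov \cite{Ef}. For a deterministic antisymmetric $B$ of finite rank, the mean eigenvalue density has been computed in the physics literature; see the review \cite{FS}. For matrices with independent entries, universality on the real axis was proved by Tao and Vu \cite{TV} under a four moment condition. Osman \cite{Os24} removed moment matching for identically distributed entries, by treating a deterministic matrix that obeys local laws plus a small real Ginibre matrix. In each of these results leading to $\Xi$, the antisymmetric part has a random component in all of its off-diagonal entries.

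We show that, for $B$ of bounded norm and in the bulk, the exact condition is $\Tr A^TA\to\infty$. No local law is assumed or used. We do need the GOE component to be of order one, so our theorem does not contain those of \cite{TV,Os24}. We do not consider the spectral edges or the complex eigenvalues.

Subsection \ref{tools} sets up the spin variables, subsection \ref{mains} states the results, and section \ref{proofs} contains the proofs.

\subsection{Spin variables and modified densities.}\label{tools}
Consider a simple point process on $\R$ whose counts in bounded intervals have all moments. Number its points $\lambda_i$ in increasing order by consecutive integers. For even $K$, define the modified density $\tilde\rho_K$ by
\begin{equation}\label{mod}
\int_{\R^K} f\,\tilde\rho_K\,dx=(-1)^{K/2}\,\E\sum_{i_1,\dots,i_K\ \mathrm{distinct}}(-1)^{i_1+\dots+i_K}f(\lambda_{i_1},\dots,\lambda_{i_K})
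\end{equation}
for continuous $f$ of compact support. Shifting the numbering does not change the right hand side. This is the modified density of \cite{TZ}, multiplied by $(-1)^{K/2}$.

The spin variable is the right-continuous function $s:\R\to\{\pm1\}$ that changes sign exactly at the points. It is defined up to a global sign. For the real eigenvalues of $M$ one can take $s_x=\sgn\det(M-x)$ away from the spectrum. For disjoint intervals $(a_k,b_k]$,
\begin{equation}\label{incr}
\E\prod_{k=1}^K(s_{b_k}-s_{a_k})=(-4)^{K/2}\int_{\prod_k(a_k,b_k]}\tilde\rho_K\,dx .
\end{equation}

We write $\tilde\rho_K^{(N)}$ for the modified density of the real eigenvalues of (\ref{model}), and $V(x)=\prod_{i<j}(x_j-x_i)$. The symbol $\|\cdot\|$ is the operator norm and $|\cdot|$ is the Euclidean or Hilbert-Schmidt norm. For a square matrix of any size, $\av{\,\cdot\,}=N^{-1}\Tr(\cdot)$. Convergence in law refers to the vague topology. The positive constants $c,C$ may vary between occurrences, while $c_1,c_2$ are fixed.

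\subsection{Results}\label{mains}
We begin by extending the duality formula of \cite{TZ14,TZ} to the model (\ref{model}). For a real $n\times n$ matrix $B'$ and a unit vector $v$, let $B'_v$ be the compression of $B'$ to $v^\perp$. With $dv$ the surface measure on the unit sphere of $\R^n$, put
\[
m_x(B',dv)=2^{-3/2}\Big(\frac N{2\pi}\Big)^{n/2}
\exp\Big[-\frac N2|B'v|^2+\frac N4(v^TB'v+x)^2\Big]dv .
\]
\begin{lemma}\label{lm1}
The real eigenvalues of $M$ are almost surely simple. For even $K<N$,
\[
\tilde\rho^{(N)}_K(x)=|V(x)|e^{-N|x|^2/2}\int\prod_{k=1}^K m_{x_k}(B^{(k-1)},dv_k)\;
\E\prod_{k=1}^K\det(S'+B^{(K)}-x_k),
\]
where $B^{(0)}=B$, $B^{(k)}=(B^{(k-1)})_{v_k}$, and $S'$ is a principal block of $S$ of size $N-K$.
\end{lemma}

Next we define the bulk. For $\omega\in\R$ and $q>0$ let
\[
R=\big(q^2+(B-\omega)^T(B-\omega)\big)^{-1},\qquad
\tilde R=\big(q^2+(B-\omega)(B-\omega)^T\big)^{-1}.
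\]
We call $E\in\R$ a \emph{$\delta$-bulk point} if there are $\omega\in\R$ and $q\ge\delta$ such that
\begin{equation}\label{bulk}
\av R=1,\qquad E=\omega-\av{(B-\omega)R}.
\end{equation}
These are the usual self-consistent equations for adding a free semicircular element, restricted to the real axis \cite{Bi,HH,Zh}. When $B$ is symmetric, $q/\pi$ is the density of the free convolution at $E$. In general, every $\omega$ for which $\av R\ge1$ at $q=\delta$ produces a $\delta$-bulk point. Our standing assumption is the following.

\medskip\noindent
{\bf (H)} \emph{There are fixed $L,\delta>0$ such that $\|B_N\|\le L$ and $E_N$ is a $\delta$-bulk point for $B_N$, for all large $N$.}
\medskip

We suppress the index $N$, fix a solution $(\omega,q)$ of (\ref{bulk}), and set
\[
\alpha=\av{R^2},\qquad \beta=\av{(B-\omega)R^2},\qquad \gamma=\av{R\tilde R},
\]
\begin{equation}\label{scale}
\sigma=q^2\gamma+\frac{\beta^2}{\alpha},\qquad
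\theta=\av{RARA^T},\qquad
\ell^2=\frac{8\theta(\theta+\sigma)}{N\sigma}.
\end{equation}
The first equation of (\ref{bulk}) forces $q\le1$ and $|\omega|\le L+1$. Hence $c\le R,\tilde R\le C$, and
\begin{equation}\label{orders}
\alpha,\gamma,\sigma\asymp1,\qquad N\theta=|R^{1/2}AR^{1/2}|^2\asymp|A|^2\le L^2N,\qquad \ell\asymp|A|/N .
\end{equation}

Let $aU(K)\cong U(K)/USp(K)$ be the set of skew-symmetric unitary $K\times K$ matrices, and let $\mu$ be its invariant probability measure.
\begin{thm}\label{thm1}
Assume (H) and $|A|\to\infty$. For every even $K$, locally uniformly in $\xi\in\R^K$,
\[
\ell^K\tilde\rho_K^{(N)}(E+\ell\xi_1,\dots,E+\ell\xi_K)\longrightarrow
c_1(K)\,|V(\xi)|\int_{aU(K)}\mu(dW)\,e^{-\frac12\Tr(X-WXW^\dagger)^2},
\]
where $X=\Diag(\xi)$. The constant $c_1(K)>0$ depends only on $K$, and $c_1(2)=\pi^{-1/2}$.
\end{thm}
The integral is the one in Theorem 1 of \cite{TZ}.
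\begin{remark}
The proof locates the symplectic symmetry observed in \cite{TZ}. For symmetric $B$, the averaged characteristic polynomials concentrate on a quaternionic Grassmannian. Asymmetry confines the integral to the submanifold $aU(K)$, with stiffness of order $|A|^2$. Integration over the confined directions produces the Mehta-Pandey integrand.
\end{remark}

By (\ref{incr}), a local limit of modified densities only describes increments of the spin over disjoint intervals. The next statement supplies the missing constants of integration.
\begin{prop}\label{prop1}
Let $\Xi_N$ be simple point processes on $\R$ with at most $N$ points. Suppose that, for every even $K$, their modified densities converge locally uniformly to a continuous function $\tilde\rho_K$.
\begin{enumerate}
\item[(i)] Every moment of the number of points in a bounded interval is bounded in $N$. The sequence is tight, and each limit point is simple and has modified densities $\tilde\rho_K$.
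\item[(ii)] If $\tilde\rho_2(x,y)=\pi^{-1/2}|x-y|e^{-(x-y)^2}$, then $\Xi_N$ converges in law, and the limit depends only on the family $(\tilde\rho_K)$.
\end{enumerate}
\end{prop}

\begin{thm}\label{thm2}
Assume (H) and $|A|\to\infty$. Then the points $(\lambda-E)/\ell$, where $\lambda$ runs over the real eigenvalues of $M$, converge in law to $\Xi$. All moments of the number of points in a bounded interval converge as well.
\end{thm}
Our last result is the matching lower bound on the asymmetry.
\begin{thm}\label{thm3}
Assume (H). Suppose that for some sequence $l_N>0$ the points $(\lambda-E)/l_N$ converge in law to $\Xi$. Then $|A|\to\infty$.
\end{thm}

\noindent{\bf Example 1.} Let $B=A$ be antisymmetric with $\|A\|\le L$, and suppose that $\eta>0$ solves $\av{(\eta^2+A^TA)^{-1}}=1$. Then (\ref{bulk}) holds with $\omega=E/2$ and $q^2=\eta^2-E^2/4$. Every $E$ with $E^2\le4(\eta^2-\delta^2)$ is therefore a $\delta$-bulk point, and
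\begin{equation}\label{anti}
\sigma=\eta^2\av{(\eta^2+A^TA)^{-2}},\qquad\theta=1-\sigma,\qquad
\ell^2=\frac{8(1-\sigma)}{N\sigma}.
\end{equation}
The scale does not depend on $E$.

\medskip\noindent{\bf Example 2.} Add $1$ to the entries $(1,2),(3,4),\dots,(2r-1,2r)$ of $S$, where $1\le r=o(N)$. Take $\omega=E=0$. Then $q\to1$, $\sigma\to1$ and $N\theta\sim r/4$. If $r\to\infty$, however slowly, the real eigenvalues multiplied by $N/\sqrt{2r}$ converge to $\Xi$. If $r$ stays bounded, no rescaling about the origin gives $\Xi$.

\begin{remark}
Assume $\|B\|\le L$ and $|A|\to\infty$, and let $I$ be a fixed interval of $\delta$-bulk points. Theorem \ref{thm2} holds along any sequence $E_N\in I$, so each window $[E,E+\ell)$ contains $\pi^{-1/2}+o(1)$ real eigenvalues on average, uniformly in $E\in I$. Tiling $I$ by such windows shows that its mean number of real eigenvalues is of order $|I|N/|A|$. For $|A|^2\asymp N$ this is the order $\sqrt N$ of \cite{EKS}.
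\end{remark}

Several ingredients are taken from earlier work. Removing real eigenvalues one at a time goes back to \cite{EKS}, and the cancellation of absolute values by spins to \cite{TZ14}. Maltsev and Osman \cite{MO} and Osman \cite{Os23,Os24} analysed the resulting integrals over spheres for deformed Gaussian ensembles through concentration of quadratic forms, and the parameter $\sigma$ appears in that line of work. The dual quaternionic integral for the GOE is due to Br\'ezin and Hikami \cite{BH}. The additional work here lies in the global bounds (\ref{subg}) and (\ref{global}), in a Laplace expansion that is uniform in the two large parameters $N$ and $|A|^2$, and in Proposition \ref{prop1}. The statements are proved below in the order in which they were given.

\section{Proofs.}\label{proofs}
\subsection{Lemma \ref{lm1}}
Let $M'=S'+B'$ have size $n\le N$, where $S'$ is a principal block of $S$. The Gaussian field $(v,x)\mapsto(M'-x)v$, from $\mathbb S^{n-1}\times\R$ to $\R^n$, has a non-degenerate law at each point. We use the Kac-Rice formula \cite[Chapter 6]{AW}, which in this finite-dimensional setting follows from Sard's theorem and the coarea formula. It says that the zeros are almost surely non-degenerate, and that the mean sum of a weight over the zeros is the integral of the density at $0$ times the conditional mean of the weight multiplied by the absolute Jacobian.

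At a zero, the absolute Jacobian is $|\det(M'_v-x)|$, and the spectrum of $M'$ consists of $x$ and the spectrum of $M'_v$. So real eigenvalues are almost surely simple, and each gives two zeros $(\pm v,x)$. The matrix $S'_v$ is independent of $S'v$ and has the law of a principal block of size $n-1$. With $b=v^TB'v$, the density of the field at $0$ is
\[
2^{-1/2}\Big(\frac N{2\pi}\Big)^{n/2}\exp\Big[-\frac N2(|B'v|^2-b^2)-\frac N4(x-b)^2\Big].
\]
The exponent equals $-\frac N2|B'v|^2+\frac N4(b+x)^2-\frac N2x^2$. Therefore, for measurable $f\ge0$,
\begin{multline*}
\E\sum_{\lambda\ \mathrm{real}}f(\lambda,\mathrm{spec}\,M'\setminus\{\lambda\})\\
=\int dx\,e^{-Nx^2/2}\int m_x(B',dv)\,\E\big[|\det(M'_v-x)|\,f(x,\mathrm{spec}\,M'_v)\big].
\end{multline*}
Apply this $K$ times, and let $M^{(K)}$ be the last compression. The Jacobians multiply to $|V(x)|\prod_k|\det(M^{(K)}-x_k)|$.

Number the real eigenvalues of $M$ from the left, starting at $0$. Then $(-1)^i$ is the sign of the product of $z-\lambda_i$ over all other eigenvalues $z$. Hence the sign $(-1)^{i_1+\dots+i_K}$ in (\ref{mod}) equals
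\[
(-1)^{K(K-1)/2}\prod_k\sgn\det(M^{(K)}-x_k).
\]
The first factor cancels $(-1)^{K/2}$, and the others remove the absolute values from the determinants. Lemma \ref{lm1} is proved.

\subsection{Theorem \ref{thm1}}
\subsubsection{Preliminaries}
Replacing $(B,E)$ by $(B-\omega,E-\omega)$, we may assume that $\omega=0$. Then $\av R=1$ and $\av{BR}=-E$. Write $B=D+A$ with $D$ symmetric, and put $T=|A|^2$. Constants may depend on $K,L,\delta$. Since $BR=\tilde RB$,
\[
\av{(DR)^2}+\theta=\av{RBRB^T}=1-q^2\gamma,\qquad \av{(DR)^2}-\theta=\av{(BR)^2}.
\]
Thus
\begin{equation}\label{ident}
\av{(DR)^2}=1-q^2\gamma-\theta,\qquad \av{(BR)^2}=1-q^2\gamma-2\theta .
\end{equation}

From now on $B'$ denotes any compression of $B$ of size $n\ge N-K$. We form $D',A',R',\tilde R'$ from it using the same $q$. When padded with zeros, $B'$ differs from an orthogonal conjugate of $B$ by a matrix of rank at most $2K$. Consequently \emph{the trace of any fixed word in $B',B'^T,R',\tilde R'$ differs by $O(1)$ from the corresponding trace for $B$}. Also $T-C\le|A'|^2\le T$. All estimates below are uniform in $B'$.

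The matrix $\left(\begin{smallmatrix}B'&iq\\ iq&B'^T\end{smallmatrix}\right)$ has determinant $\Pi(B')=\det(q^2+B'^TB')$ and inverse
\begin{equation}\label{G}
G=\begin{pmatrix}R'B'^T&-iqR'\\-iq\tilde R'&B'R'\end{pmatrix},\qquad\|G\|\le q^{-1}.
\end{equation}
By Jacobi's formula for complementary minors,
\begin{equation}\label{w}
w(v):=\frac{\Pi(B'_v)}{\Pi(B')}=(v^TB'R'v)^2+q^2(v^TR'v)(v^T\tilde R'v)\in[c,C].
\end{equation}

For a positive definite $n\times n$ matrix $\Omega$, let $g$ be a centred Gaussian vector with covariance $\Omega/N$. The density of $|g|^2$ at $1$ is
\begin{equation}\label{p}
p(\Omega)=\frac12\Big(\frac N{2\pi}\Big)^{n/2}(\det\Omega)^{-1/2}\int e^{-\frac N2v^T\Omega^{-1}v}dv .
\end{equation}
Let $\nu$ be the probability measure on the sphere proportional to $e^{-N|B'v|^2/2}dv$. Put
\[
x_k=E+y_k/\sqrt N,\qquad \chi(v)=\sqrt N\,(v^TB'v+E),
\]
and define
\begin{align*}
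\hat m_k(B',dv)&=2^{-1/2}p(R')\,w(v)^{k/2}e^{(\chi+y_k)^2/4}\,\nu(dv),\\
J(x,B')&=e^{N(Kq^2-\sum_kx_k^2)/2}\,\Pi(B')^{-K/2}\,\E\prod_{k=1}^K\det(S'+B'-x_k).
\end{align*}
By (\ref{p}), $\hat m_k=e^{-Nq^2/2}\Pi(B')^{1/2}w^{k/2}m_{x_k}$. The powers of $\Pi$ telescope, and Lemma \ref{lm1} becomes
\begin{equation}\label{master}
\tilde\rho^{(N)}_K(x)=|V(x)|\int\prod_{k=1}^K\hat m_k(B^{(k-1)},dv_k)\;J(x,B^{(K)}).
\end{equation}

\subsubsection{Integrals over spheres}
The following lemma does not require $T\to\infty$.
\begin{lemma}\label{lm2}
Under (H), uniformly for bounded real $y_k$,
\[
\int\hat m_k(B',dv)=\Big(\frac{N}{8\pi\alpha(\theta+\sigma)}\Big)^{1/2}(\alpha\sigma)^{k/2}
\exp\Big[\frac{y_k^2}{4(\theta+\sigma)}\Big](1+o(1)).
\]
\end{lemma}
\noindent\emph{Proof.} We need two facts about $p$. First,
\begin{equation}\label{pbound}
p(\Omega)\le C\sqrt N\quad\text{for every }\Omega>0.
\end{equation}
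Indeed, $|g|^2$ is the product of a chi-square variable, with density $f_n$, and an independent positive variable. So its density at $1$ is at most $\sup_ttf_n(t)\le C\sqrt n$. Second, if $c\le\Omega\le C$, then
\begin{equation}\label{lclt}
p(\Omega)=\Big(\frac{N}{4\pi\av{\Omega^2}}\Big)^{1/2}
\Big(\exp\Big[-\frac{N(1-\av\Omega)^2}{4\av{\Omega^2}}\Big]+o(1)\Big).
\end{equation}
This follows by Fourier inversion: the characteristic function of $\sqrt N(|g|^2-\av\Omega)$ is $e^{-\av{\Omega^2}t^2}+o(1)$, and its modulus is at most $(1+ct^2/N)^{-n/4}\le C(1+t^2)^{-1}$. In particular $p(R')\sim(N/4\pi\alpha)^{1/2}$.

Let $\Gamma$ be real symmetric of bounded norm. Using (\ref{p}) and (\ref{lclt}) with $\Omega^{-1}=R'^{-1}-2\Gamma/\sqrt N$, we obtain
\begin{align*}
\int e^{\sqrt Nv^T\Gamma v}d\nu&=\det\Big(1-\frac{2\Gamma R'}{\sqrt N}\Big)^{-1/2}\frac{p(\Omega)}{p(R')}\\
&=\exp\Big[\sqrt N\av{\Gamma R'}+\av{(\Gamma R')^2}-\frac{\av{\Gamma R'^2}^2}{\alpha}+o(1)\Big].
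\end{align*}
Hence $v^T\Gamma v-\av{\Gamma R'}\to0$ in $\nu$-probability. By (\ref{w}), $w-\alpha\sigma\to0$ in $\nu$-probability. Taking $\Gamma=tD'$ and using (\ref{ident}), we also see that $\chi$ is asymptotically centred Gaussian with variance $2(1-\theta-\sigma)$. For such a Gaussian variable, the mean of $e^{(\chi+y)^2/4}$ is
\[
(\theta+\sigma)^{-1/2}\exp\big[y^2/(4(\theta+\sigma))\big].
\]
Passing to subsequences along which all parameters converge, we obtain the lemma once $e^{(\chi+y)^2/4}$ is known to be uniformly integrable.

For this it suffices to find a fixed $\epsilon>0$ such that
\begin{equation}\label{subg}
\int e^{\lambda\sqrt N\chi}d\nu\le Ce^{(1-\epsilon)N\lambda^2},\qquad\lambda\in\R.
\end{equation}
Indeed, averaging (\ref{subg}) over a Gaussian $\lambda$ bounds $\int e^{a\chi^2}d\nu$ for some $a>1/4$. Since $|\chi|\le C\sqrt N$, (\ref{subg}) is immediate for $|\lambda|\ge\lambda_1$, where $\lambda_1$ is a large constant. For the remaining $\lambda$, set
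\[
\Omega_{\lambda,t}=\big(t+(B'-\lambda)^T(B'-\lambda)\big)^{-1},\qquad
u(\lambda,t)=-\frac1{2N}\log\det\Omega_{\lambda,t}-\frac t2 .
\]
For every $t>0$, formula (\ref{p}) gives
\[
\int e^{\lambda\sqrt N\chi}d\nu=\frac{p(\Omega_{\lambda,t})}{p(R')}
\exp N\Big[\lambda E+\frac{\lambda^2}2-u(\lambda,t)+u(0,q^2)\Big].
\]
By (\ref{pbound}), this is at most $Ce^{N(\lambda^2-h(\lambda))}$, where
\[
h(\lambda)=\sup_{t>0}u(\lambda,t)-u(0,q^2)+\frac{\lambda^2}2-\lambda E .
\]

We claim that $h$ is convex. The supremum is a maximum over $t\in[0,1]$, so $h$ is continuous. At a maximiser $t$, the matrix $\Omega=\Omega_{\lambda,t}$ exists and satisfies $\av\Omega\le1$. Since $\|(B'-\lambda)\Omega^{1/2}\|\le1$,
\[
|\Omega^{1/2}(D'-\lambda)\Omega^{1/2}|^2\le|\Omega^{1/2}(B'-\lambda)\Omega^{1/2}|^2\le\Tr\Omega .
\]
Therefore
\[
\partial_\lambda^2u=\av\Omega-2\av{((D'-\lambda)\Omega)^2}\ge-\av\Omega\ge-1 .
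\]
So at each point $h$ is touched from below by a smooth function with non-negative second derivative there. A continuous function with this property is convex.

Now take $t=q^2$ as a competitor. By (\ref{ident}), at $(0,q^2)$ we have
\[
\partial_\lambda u=E+O(N^{-1}),\qquad \partial_\lambda^2u+1=2(q^2\gamma+\theta)+O(N^{-1}),
\]
and the third derivative is bounded nearby. Thus $h(\lambda)\ge c\lambda^2-C/N$ for $|\lambda|\le\lambda_0$, where $\lambda_0$ is a small constant. Also $h(0)\le C/N$, because $u(0,\cdot)$ is concave and $\partial_tu(0,q^2)=O(N^{-1})$. For large $N$, convexity then gives $h\ge c\lambda_0^2/2$ outside $[-\lambda_0,\lambda_0]$. Hence $h(\lambda)\ge\epsilon\lambda^2-C/N$ for $|\lambda|\le\lambda_1$, which proves (\ref{subg}). \hfill$\square$

\subsubsection{Averages of products of characteristic polynomials}
For $W\in aU(K)$, the map $H\mapsto WH^TW^\dagger$ is an orthogonal involution of the Hermitian $K\times K$ matrices. Its eigenspaces $\mathcal H_\pm(W)$ have dimensions
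\[
d_+=K(K-1)/2,\qquad d_-=K(K+1)/2.
\]
Let $Y_\pm$ be the components of $Y=\Diag(y)$ in these spaces.
\begin{lemma}\label{lm3}
Assume (H) and $T\to\infty$. Uniformly for real $y=O(\sqrt{T/N})$,
\begin{multline*}
J(x,B')=c_2(K)\Big(\frac N{\alpha(\theta+\sigma)}\Big)^{d_+/2}\theta^{-d_-/2}\\
\times\Big(\int\mu(dW)\exp\Big[-\frac{|Y_+|^2}{4(\theta+\sigma)}-\frac{|Y_-|^2}{4\theta}\Big]+o(1)\Big).
\end{multline*}
Here $c_2(K)>0$ depends only on $K$, and $c_2(2)=\sqrt{\pi/8}$.
\end{lemma}
\noindent\emph{Proof.} The assumption $T\to\infty$ is used only in Step 4.

\medskip\noindent\emph{Step 1: the dual integral.}
Write $\prod_k\det(S'+B'-x_k)$ as the Berezin integral of $\exp\sum_k\bar\psi_k^T(S'+B'-x_k)\psi_k$. Averaging over $S'$ produces the factor
\[
\exp\Big[-\frac1{2N}\sum_{k,l}\Big((\bar\psi_k^T\psi_l)(\bar\psi_l^T\psi_k)+(\bar\psi_k^T\bar\psi_l)(\psi_k^T\psi_l)\Big)\Big].
\]
This is the mean of
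\[
\exp\Big[i\sum_{k,l}H_{kl}\bar\psi_k^T\psi_l+i\sum_{k<l}\big(Z_{kl}\bar\psi_k^T\bar\psi_l+\bar Z_{kl}\psi_k^T\psi_l\big)\Big]
\]
over a Hermitian $H$ and a complex skew-symmetric $Z$, both $K\times K$, with density proportional to $e^{-N(|H|^2+|Z|^2)/2}$. Let $\cQ$ be the space of quaternion self-dual Hermitian matrices
\[
Q=\begin{pmatrix}H&Z\\Z^\dagger&H^T\end{pmatrix},\qquad\dim\cQ=2K^2-K=3d_++d_- .
\]
With $\Sigma=\Diag(I_K,-I_K)$, put
\[
\cM_{B'}(Q)=iQ\otimes I_n+I_{2K}\otimes D'+\Sigma\otimes A'.
\]
At $x=0$ the Berezin integral is now a Pfaffian $\cF_{B'}(Q)$. It is the polynomial determined by
\[
\cF_{B'}(Q)^2=\det\cM_{B'}(Q),\qquad
\cF_{B'}(Q)\big|_{Z=0}=\det(iH\otimes I_n+I_K\otimes B').
\]
For general $x$ one replaces $iH$ by $iH-\Diag(x)$. Shifting the contours of the diagonal entries of $H$ moves $x$ into the Gaussian weight and gives
\begin{equation}\label{dual}
J(x,B')=C_KN^{K^2-K/2}\int_{\cQ}e^{\Phi(Q)+i\sqrt N\Tr HY}dQ .
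\end{equation}
Here $C_K>0$ depends only on $K$, and
\[
e^{\Phi(Q)}=\exp\Big[-\frac N4\Tr(Q^2-q^2)+iNE\Tr H\Big]\frac{\cF_{B'}(Q)}{\Pi(B')^{K/2}}.
\]

Let $Q_W$ be the point with $H=0$ and $Z=qW$, where $W\in aU(K)$. Then $\cF_{B'}(Q_W)^2=\Pi(B')^K$ as polynomials in $(q,B')$. The sign of the square root is fixed at $q=0$, so $e^{\Phi(Q_W)}=1$.

\medskip\noindent\emph{Step 2: a global bound.}
Let $\varrho(Q)$ be the distance from $Q$ to $\{Q\in\cQ:Q^2=q^2\}$. In terms of the eigenvalues $t_j$ of $Q$, $\varrho^2=\sum_j(|t_j|-q)^2$. We claim that, for large $N$,
\begin{equation}\label{global}
|e^{\Phi(Q)}|\le C\exp\big[-cN\varrho(Q)^2-c|A'|^2|H|^2\big].
\end{equation}
Put $\hat R=\Diag(I_K\otimes R',I_K\otimes\tilde R')$. Multiplying out gives $\hat R^{1/2}\cM_{B'}^\dagger\cM_{B'}\hat R^{1/2}=1+\Delta$, where
\[
\Delta=\hat R^{1/2}\big[(Q^2-q^2)\otimes I_n-i(Q\Sigma+\Sigma Q)\otimes A'\big]\hat R^{1/2}.
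\]
Thus $|e^\Phi|^4=e^{-N\Tr(Q^2-q^2)}\det(1+\Delta)$. The antisymmetric matrix $A'$ is orthogonal to $I_n$, $R'$ and $\tilde R'$. Moreover $\Tr R'=\Tr\tilde R'=N+O(1)$ and $Q\Sigma+\Sigma Q=2\Diag(H,-H^T)$. Therefore
\begin{gather*}
\Tr\Delta=(N+O(1))\Tr(Q^2-q^2),\qquad \|\Delta\|\le C(1+|Q|^2),\\
|\Delta|^2\ge c\big(N|Q^2-q^2|^2+|A'|^2|H|^2\big).
\end{gather*}
Applying $\log(1+t)\le t-t^2/(2+2|t|)$ to the eigenvalues of $\Delta$ gives
\[
\log|e^\Phi|\le C(1+\varrho^2)-c\,\frac{N|Q^2-q^2|^2+|A'|^2|H|^2}{1+|Q|^2}.
\]
For bounded $Q$, (\ref{global}) follows from $|Q^2-q^2|\ge q\varrho$. For large $Q$ the right hand side is at most $-cN|Q|^2$, and (\ref{global}) follows from $|A'|^2\le CN$.

The components of $\{Q^2=q^2\}$ are quaternionic Grassmannians of dimensions $4j(K-j)\le K^2$, $0\le j\le K$. Their codimensions are at least $2d_+$, so
\begin{equation}\label{volume}
\int_{\cQ}e^{-cN\varrho^2}dQ\le CN^{-d_+}.
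\end{equation}

\medskip\noindent\emph{Step 3: expansion near $Q_W$.}
Conjugate by $\Diag(I_K,W)$, which leaves $\det\cM_{B'}$ and the block $H$ unchanged. Let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices acting on the two blocks. Then $Q_W$ becomes $q\tau_1$, and the normal space to the manifold $\{Q_W\}$ consists of
\[
\dot Q=H_++P\tau_1+H_-\tau_3,\qquad H_+,P\in\mathcal H_+(W),\quad H_-\in\mathcal H_-(W).
\]
With $G$ from (\ref{G}), the first two terms in the expansion of $\frac12\log\det\cM_{B'}$ are $\frac i2\Tr G\dot Q+\frac14\Tr(G\dot Q)^2$. Since $\Tr H_-=0$, the linear term is
\[
iN\av{B'R'}\Tr H_++Nq\av{R'}\Tr P .
\]
By (\ref{bulk}) it cancels the other linear terms of $\Phi$ up to $O(|\dot Q|)$. As $\Phi=0$ on $\{Q_W\}$, the full gradient of $\Phi$ at $Q_W$ is $O(1)$.

Up to errors $O(N^{-1})$, (\ref{G}) and (\ref{ident}) give
\begin{align*}
\av{G^2}&=2-4\theta-4q^2\gamma,&\av{(G\tau_3)^2}&=2-4\theta,\\
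\av{(G\tau_1)^2}&=2-4q^2\alpha,&\av{G^2\tau_1}&=-4iq\beta .
\end{align*}
Also $\Tr H_-H_+=\Tr H_-P=0$. Hence the quadratic term of $\Phi$ is $-N\mathcal S+O(|\dot Q|^2)$, where
\[
\mathcal S=\theta|H_-|^2+(\theta+q^2\gamma)|H_+|^2+q^2\alpha|P|^2+2iq\beta\Tr H_+P .
\]

The directions $H_-$ have stiffness only $N\theta\asymp T$, so a remainder $O(N|\dot Q|^3)$ would be too large. We therefore use the curved coordinates
\begin{equation}\label{coords}
Q=e^{iH_-\tau_2/(2q)}\big(H_++(q+P)\tau_1\big)e^{-iH_-\tau_2/(2q)} .
\end{equation}
The generator is $[H_-\tau_3,q\tau_1]/(4q^2)$, a multiple of a commutator of two self-dual Hermitian matrices. So (\ref{coords}) stays in $\cQ$ once the conjugation is undone. Its linear part is $\dot Q$. Consequently $(W,H_-,H_+,P)$ are coordinates on a tube of fixed width around $\{Q_W\}$. Writing $\varepsilon=|H_-|+|H_+|+|P|$, we have in a narrow enough tube
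\begin{equation}\label{tube}
\varrho^2=2|H_+|^2+2|P|^2,\qquad H=H_++H_-+O(\varepsilon^2),
\end{equation}
and $dQ=C_Kq^{d_+}(1+O(\varepsilon))\,\mu(dW)\,dH_-\,dH_+\,dP$.

Split $\Phi=\Phi_0+\Psi$, where
\[
\Psi=\tfrac12\log\det\cM_{B'}(Q)-\tfrac12\log\det\cM_{D'}(Q).
\]
The inverses $G_1=\cM_{B'}^{-1}$ and $G_0=\cM_{D'}^{-1}$ have norm at most $2/q$ on a complex neighbourhood of $Q_W$ of fixed size. The function $\Phi_0$ has derivatives $O(N)$. It depends only on the spectrum of $Q$, so it is \emph{independent of $H_-$} in the coordinates (\ref{coords}). With $\mathcal A=\Sigma\otimes A'$, the resolvent identity gives, in any direction $\dot Q$,
\[
d\Psi(\dot Q)=\frac i2\Tr\Big[(\dot Q\otimes I_n)\big(-G_0\mathcal AG_0+G_0\mathcal AG_1\mathcal AG_0\big)\Big].
\]
In a real orthonormal eigenbasis of $D'$, the matrix $G_0$ is diagonal in the $n$-dimensional index, while $A'$ has zero diagonal. So the first term contributes nothing. The second is $O(T|\dot Q|)$. By Cauchy's estimates, the derivatives of $\Psi$ of each fixed positive order are $O(T)$.

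The change to curved coordinates alters the Hessian of $\Phi$ by $O(1)$, because the gradient is $O(1)$. We conclude that
\begin{equation}\label{taylor}
\Phi=-N\mathcal S+O\big(\varepsilon+N(|H_+|+|P|)^3+T\varepsilon^3\big).
\end{equation}

\medskip\noindent\emph{Step 4: integration.}
Now let $T\to\infty$, so that $|A'|^2\ge T/2$. The common zeros of $\varrho$ and $H$ are exactly the points $Q_W$. Thus $\varrho^2+|H|^2\ge c$ outside the tube. By (\ref{global}) and (\ref{volume}), that region contributes
\[
O(N^{-d_+}e^{-cT})=o(N^{-d_+}T^{-d_-/2})
\]
to the integral in (\ref{dual}).

Inside the tube, rescale $H_-$ by $T^{-1/2}$ and $H_+,P$ by $N^{-1/2}$. By (\ref{global}) and (\ref{tube}), the integrand is dominated by a fixed Gaussian in the rescaled variables. On compact sets of these variables, the error in (\ref{taylor}) is $O(T^{-1/2})$. So is the error made by replacing $H$ with $H_++H_-$ in $\sqrt N\Tr HY$, since $\sqrt N|Y|=O(\sqrt T)$. Up to $o(N^{-d_+}T^{-d_-/2})$, the integral is therefore
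\[
C_Kq^{d_+}\int\mu(dW)\int e^{-N\mathcal S+i\sqrt N\Tr(H_+Y_++H_-Y_-)}\,dH_-\,dH_+\,dP .
\]
Integrating over $P$ gives $(\pi/(Nq^2\alpha))^{d_+/2}$ and changes the coefficient of $|H_+|^2$ to $\theta+q^2\gamma+\beta^2/\alpha=\theta+\sigma$. The two remaining Gaussian integrals give the stated formula.

For $K=2$, the density of $(H,Z_{12})$ has normalising factor $(N/2\pi)^2(N/\pi)$. The manifold is the circle $|Z_{12}|=q$, and $|P|^2=2(|Z_{12}|-q)^2$. Hence
\[
c_2(2)=\frac{1}{4\pi^3}\cdot2\pi\cdot\pi^{3/2}\cdot\pi^{1/2}\cdot(\pi/2)^{1/2}=\sqrt{\pi/8}.
\]
This completes the proof of the lemma. \hfill$\square$

\subsubsection{The limit}
Take $y=\sqrt N\ell\,\xi$, which is $O(\sqrt{T/N})$ by (\ref{orders}). Insert Lemma \ref{lm3} into (\ref{master}), and then apply Lemma \ref{lm2} to $v_K,v_{K-1},\dots,v_1$ in turn. This is legitimate because the measures $\hat m_k$ are positive and both lemmas are uniform over compressions.

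Since $|y|^2=|Y_+|^2+|Y_-|^2$, the terms in $Y_+$ cancel. The exponent that remains is
\[
-\frac{\sigma|Y_-|^2}{4\theta(\theta+\sigma)}=-\frac12\Tr(X-WXW^\dagger)^2 .
\]
Since $d_++K=d_-$, the powers of $\alpha$ also cancel, and the prefactors multiply to
\[
c_2(K)(8\pi)^{-K/2}\Big(\frac{N\sigma}{\theta(\theta+\sigma)}\Big)^{d_-/2}=c_1(K)\,\ell^{-d_-},
\]
where $c_1(K)=c_2(K)(8\pi)^{-K/2}8^{d_-/2}$. In particular $c_1(2)=\pi^{-1/2}$. Finally, $\ell^K|V(x)|=\ell^{d_-}|V(\xi)|$. Theorem \ref{thm1} is proved.

\subsection{Proposition \ref{prop1}}
\subsubsection{Tightness}
Suppose that an interval $I$ contains $n(I)$ points. Their signs alternate, so the even part of the polynomial $\prod_{\lambda_i\in I}(1+(-1)^it)$ is $(1-t^2)^{\lfloor n(I)/2\rfloor}$. Comparing coefficients of $t^K$ gives
\begin{equation}\label{count}
\frac1{K!}\int_{I^K}\tilde\rho_K\,dx=\E\binom{\lfloor n(I)/2\rfloor}{K/2}
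\end{equation}
for any process with modified densities $\tilde\rho_K$. Applied to $\Xi_N$, this bounds all moments of $n(I)$ and proves tightness. For $K=2$ it also gives $\limsup_N\mathbb P(n(I)\ge2)\le C|I|^2$ for all $I$ inside a fixed compact set. Covering that set by overlapping short open intervals shows that every limit point is simple.

If simple configurations converge vaguely to a simple configuration, the sums in (\ref{mod}) converge. These sums are bounded by $\sup|f|\,n(I)^K$ for a suitable interval $I$, so they are uniformly integrable. This proves (i).

\subsubsection{Uniqueness}
Take two limit points, and give each spin variable an independent fair global sign. It suffices to show that the even moments of the two spins agree.

For either process, put $\kappa(x,y)=\E s_xs_y-\erfc(y-x)$ for $x<y$. By assumption, $\partial_x\partial_y\erfc(y-x)=-4\tilde\rho_2(x,y)$. So (\ref{incr}), applied to two adjacent intervals, gives
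\[
\kappa(x_0,x_1)+\kappa(x_1,x_2)=\kappa(x_0,x_2),\qquad x_0<x_1<x_2 .
\]
Thus $\kappa(x,y)=\kappa(0,y)-\kappa(0,x)$ for $0<x<y$. The function $\kappa(0,\cdot)$ is bounded. We can therefore choose $z_i\uparrow\infty$, with $z_{i+1}-z_i\to\infty$, along which it converges for both processes. Then $\E s_{z_i}s_{z_j}\to0$ as $i\to\infty$, uniformly in $j>i$. Consequently, for both processes,
\begin{equation}\label{zero}
\frac1m\sum_{i=m+1}^{2m}s_{z_i}\to0\quad\text{in }L^2 .
\end{equation}

Suppose that the moments agree up to order $K-2$, and let $\Delta_K$ be the difference of the moments of order $K$. For $x_0<\dots<x_K$, expand $\prod_{k=1}^K(s_{x_k}-s_{x_{k-1}})$. The terms without a repeated index are $(-1)^j\prod_{k\ne j}s_{x_k}$, $0\le j\le K$. Since $s^2=1$, every other term is a product of an even number of at most $K-2$ spins. By (\ref{incr}), the whole product has the same mean for both processes. Hence
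\[
\sum_{j=0}^K(-1)^j\Delta_K(x_0,\dots,\widehat{x_j},\dots,x_K)=0 .
\]
Average over $x_K\in\{z_{m+1},\dots,z_{2m}\}$ and let $m\to\infty$. By (\ref{zero}), the terms with $j<K$ disappear, leaving $\Delta_K(x_0,\dots,x_{K-1})=0$. Induction on $K$ shows that the two laws agree. The argument used only the modified densities of the two processes, so (ii) follows.

\subsection{Theorem \ref{thm2}}
For $K=2$, the limit in Theorem \ref{thm1} is $\pi^{-1/2}|\xi_1-\xi_2|e^{-(\xi_1-\xi_2)^2}$. By Proposition \ref{prop1}, the rescaled real eigenvalues converge in law. The limit is the same for all sequences satisfying (H) and $|A|\to\infty$. It remains to identify it in one case.

Let $B=A$ be antisymmetric and independent of $S$, with independent centred Gaussian entries of variance $1/N$ above the diagonal. Then $\sqrt N M/2$ is a GinOE$(N)$ matrix. Almost surely $\|A\|\to2$ and, by the semicircle law,
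\[
\av{(t+A^TA)^{-1}}\to\tfrac12\big(\sqrt{1+4/t}-1\big),\qquad t>0,
\]
locally uniformly and together with derivatives. The right hand side equals $1$ at $t=1/2$, where its derivative is $-4/3$. So the hypotheses hold almost surely at $E=0$, and (\ref{anti}) gives $\sigma\to2/3$ and $\ell\sim2/\sqrt N$.

Conditioning on $A$ shows that the real eigenvalues of GinOE$(N)$ converge to our common limit. By \cite{FN07,BS}, that limit is $\Xi$. The moments converge by Proposition \ref{prop1}(i). Theorem \ref{thm2} is proved.

\subsection{Theorem \ref{thm3}}
Suppose that $T$ is bounded along a subsequence, and restrict to that subsequence. Constants may now depend on the bound for $T$. As before, take $\omega=0$.

By (\ref{master}), the points $N(\lambda-E)$ have modified densities $|V(\xi)|f_{K,N}(\xi)$, where
\[
f_{K,N}(\xi)=N^{-d_-}\int\prod_{k=1}^K\hat m_k(B^{(k-1)},dv_k)\,J(x,B^{(K)}),\qquad y=\xi/\sqrt N .
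\]
These are entire functions of $\xi\in\C^K$. We will show that
\begin{equation}\label{type}
|f_{K,N}(\xi)|\le Ce^{C|\xi|}\quad\text{for }|\xi|\le\sqrt N,\qquad f_{2,N}(0)\ge c .
\end{equation}

\subsubsection{The two bounds}
We have $|H|\le C+\varrho$. So (\ref{dual}), (\ref{global}) and (\ref{volume}) give $|J|\le CN^{K^2/2}e^{C|\xi|}$ for $|\xi|\le\sqrt N$. Also $|e^{(\chi+y_k)^2/4}|\le e^{(\chi+\mathrm{Re}\,y_k)^2/4}$, so each $\hat m_k$ has total variation $O(\sqrt N)$ by Lemma \ref{lm2}. As $K^2/2+K/2=d_-$, the first bound follows.

For the second bound, by Lemma \ref{lm2} and (\ref{dual}), it suffices to show that $\int e^\Phi dQ\ge c/N$ when $K=2$. In this case we can write
\[
Q=a+(q+t)\Lambda,\qquad dQ=C(q+t)^4\,da\,dt\,d\Lambda,
\]
where $\Lambda$ runs over the four-dimensional sphere of traceless involutions in $\cQ$. The set $\{Q^2=q^2\}$ consists of the sphere $a=t=0$ and the two points $\pm qI_4$. By (\ref{global}), the complement of a small fixed neighbourhood of the sphere contributes $O(N^{-3})$.

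Let $\phi=\cF_{B'}/\cF_{D'}$. It has three properties.

\emph{(a) It is uniformly bounded and Lipschitz near the sphere.} On a complex neighbourhood of fixed size we have $\|G_0\|\le2/q$, $\phi^2=\det(1+G_0\mathcal A)$ and, as in Step 3, $\Tr G_0\mathcal A=0$. The inequality $|\det(1+\Gamma)e^{-\Tr\Gamma}|\le e^{|\Gamma|^2/2}$ gives $|\phi|\le e^{CT}$. Cauchy's estimates give the Lipschitz bound.

\emph{(b) It is non-negative on the sphere.} If $\Tr H=0$, let $\pm b$ be the eigenvalues of $H$. Diagonalising $H$ splits $\cM_{B'}$ into two blocks, each with determinant
\[
\det\big(|Z_{12}|^2+(B'+ib)^\dagger(B'+ib)\big)\ge0 .
\]
This is a polynomial in $b^2$ and $|Z_{12}|^2$ which agrees with $\cF_{B'}$ at $Z=0$. Hence it equals $\cF_{B'}$. The same holds for $D'$.

\emph{(c) We have $\phi(Q_W)=\Pi(B')/\Pi(D')\ge c$.} Indeed, $z\mapsto\log\Pi(D'+zA')$ is even on $\R$, and its second derivative is $O(T)$ by the norm bound in (\ref{G}).

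Fix $W$ and put $\Lambda_0=Q_W/q$. Near the sphere, the quantities $\cF_{D'}(Q)$, $\Tr Q^2$ and $\Tr H$ do not depend on $\Lambda$. For $a,t=O(N^{-1/2})$, it follows that
\[
e^{\Phi(a+(q+t)\Lambda)}=e^{\Phi(a+(q+t)\Lambda_0)}\Big(\frac{\phi(q\Lambda)}{\phi(Q_W)}+o(1)\Big).
\]
The first factor is given by (\ref{taylor}) with $H_-=0$, $H_+=aI_2$ and $P=tI_2$. Dominated convergence, justified by (\ref{global}), yields
\[
N\int_{\cQ}e^\Phi dQ=\frac{Cq^3}{\sqrt{\alpha(\theta+\sigma)}}\int\frac{\phi(q\Lambda)}{\phi(Q_W)}\,d\Lambda+o(1).
\]
By (a), (b) and (c), the right hand side is bounded below. This proves (\ref{type}).

\subsubsection{Excluding every scale}
By (\ref{type}) and Montel's theorem, we may pass to a subsequence along which each $f_{K,N}$ converges locally uniformly to an entire function $f_K$ of exponential type, with $f_2(0)>0$. By Proposition \ref{prop1}(i), we may also assume that the points $N(\lambda-E)$ converge in law to a simple process $\Xi'$ with modified densities $|V|f_K$. By (\ref{count}), $\Xi'$ has points in $(-1,1)$ with positive probability. Finally, we may assume that $Nl_N\to l\in[0,\infty]$.

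If $l=\infty$, the limit of the points $(\lambda-E)/l_N$ has a point at the origin with positive probability, which $\Xi$ does not. If $l=0$, then $\Xi'$ has a multiple point at the origin with positive probability, because $\Xi$ can have two points in $(-1,1)$. This contradicts simplicity.

If $0<l<\infty$, then $\Xi'$ is a dilation of $\Xi$. The modified density of $\Xi$ was identified in the proof of Theorem \ref{thm2}, so $f_2(\xi)$ is a positive multiple of $e^{-(\xi_1-\xi_2)^2/l^2}$. This function is not of exponential type. All three cases are impossible, and Theorem \ref{thm3} is proved.

\end{document}
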